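\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\sd}{\mathbin{\triangle}}

\title{First-Order Optimal Weighted Sequential Testing\\ under Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypothesis weights are known to preserve the first-order optimality of
sequential multiple tests when there are few hypotheses. This paper determines
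what prior information can gain when their number is unrestricted. We consider
independent streams with simple hypotheses, uniform moment bounds and a common
stopping time. Both family-wise error rates are controlled over all signal sets,
or over all whose size lies between given bounds. For small error levels we
characterize every attainable expected sample size function, up to a factor
$1+\eps$ and an additive constant free of the number of hypotheses. To the same
accuracy, every procedure is matched at all signal sets at once by one that
attaches weights to \emph{pairs} of signal sets. This yields the optimal average
sample size under every prior, whatever its dependence structure. We also obtain
the minimax sample size when the signal set is confined to an arbitrary class.
In general the answers are variational and the weights come from linear
programs. Both are made explicit in two Gaussian examples, in one of which rules
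that threshold individually weighted log-likelihood ratios lose a factor of at
least four.
\end{abstract}

\section{Introduction}

Large sequential experiments are seldom run in ignorance of where the signals
lie. An investigator would like to use this knowledge to stop sooner, while
keeping a family-wise error rate (FWE) guarantee that survives if the knowledge
is wrong. \citet{BB} approach this problem by adding a log-weight to the
log-likelihood ratio (LLR) of each of $J$ streams. They prove that their
procedures remain asymptotically optimal as the error level $\alpha$ vanishes,
provided $J=o(|\log\alpha|^{1/4})$ and the weights are not too dispersed.

In that regime unweighted procedures are optimal too, so prior information has
no first-order value. Yet the simulations of \citet{BB}, with hundreds of
streams and $\alpha=0.05$, show clear gains from good weights and clear losses
from bad ones. Moreover, much of what is known in their motivating applications
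cannot be expressed by one number per hypothesis.
\begin{itemize}
\item In genomics, genes act through overlapping pathways, and it is often
unknown which pathways are active.
\item In imaging, active voxels form contiguous regions. If the locations are
unknown, all voxels have the same marginal probability of being active.
\item In platform trials, treatments that share a mechanism tend to succeed or
fail together.
\end{itemize}
The underlying question is therefore the following. Given any prior on the
signal set and any number of hypotheses, how small can the expected sample size
(ESS) be under strong FWE control, and is weighting enough to reach it?

We answer this question to first order for independent streams with simple
hypotheses whose information numbers are bounded below and whose LLR second
moments are bounded above. FWE control may be required over all signal sets, or
under an exact or bounded signal count, or more generally over any class that we
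call decomposable. To each family $\cA$ of signal sets we attach a
\emph{confusion time} $\tau(\cA)$, defined by first-moment inequalities alone.
The main result, Theorem~\ref{thm-main}, says that for small error levels a
function $A\mapsto t_A$ bounds the ESS of some valid procedure if and only if
\[
\max_{A\in\cA}t_A\ \ge\ \tau(\cA)\qquad\text{for every family }\cA .
\]
This holds up to a factor $1+\eps$ and an additive constant, with no relation
imposed between $J$ and the error levels. Every such function is attained by a
weighted procedure, once the weights are attached to pairs of signal sets and
the LLRs are replaced by mixture LLRs. These procedures thus form a first-order
complete class. In particular, every prior has a weighted procedure that is
first-order optimal on average and at the same time first-order minimax.

Section~\ref{sec-setup} gives the model and Section~\ref{sec-back} reviews
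earlier work. Section~\ref{sec-proc} defines the procedure.
Section~\ref{sec-opt} contains the characterization, together with a minimax
theorem for classes that need not be decomposable. Section~\ref{sec-prior}
treats priors, and Section~\ref{sec-ex} works out two Gaussian examples. The two
main technical propositions are proved in the Appendix.

\section{Setup and Notations}\label{sec-setup}

There are $J$ independent streams of i.i.d.\ observations. In stream $j\in[J]$
the density is $f_0^j$ (null) or $f_1^j$ (signal), and these are mutually
absolutely continuous. Let $\lambda^j(n)$ be the LLR of $f_1^j$ to $f_0^j$ after
$n$ observations. We identify a signal set $A\subseteq[J]$ with its indicator
vector $(A_j)$ and write $\PP_A$, $\EE_A$ for its law and expectation.

For $\theta\in[0,1]$ and $i\in\{0,1\}$ put
\[
\psi_j(\theta)=\log\int (f_0^j)^{1-\theta}(f_1^j)^{\theta},\qquad
f^j_\theta=(f_0^j)^{1-\theta}(f_1^j)^{\theta}e^{-\psi_j(\theta)},\qquad
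K_i^j(\theta)=\mathrm{KL}(f_\theta^j\,\|\,f_i^j).
\]
We assume throughout that there are constants $0<\iota\le1\le v$ with
\begin{equation}\label{eq-ass}
K_0^j(1)\ge\iota,\qquad K_1^j(0)\ge\iota,\qquad
\psi_j''\le v\ \text{ on }[0,1],\qquad j\in[J].
\end{equation}
The last condition holds with $v=1\vee 2Ve^{\sqrt V}$ if $\lambda^j(1)$ has
second moment at most $V$ under both hypotheses. Indeed, $\psi_j''(\theta)$ is
the variance of $\lambda^j(1)$ under $f^j_\theta$, while
$e^{\theta\lambda}\le1+e^\lambda$, and $\psi_j\ge-\sqrt V$ by Jensen's
inequality.

Direct calculation gives $K_0^j-K_1^j=\psi_j'$ and
\[
K_0^j(\theta)=\int_0^\theta x\,\psi_j''(x)\,dx,\qquad
K_1^j(\theta)=\int_\theta^1(1-x)\,\psi_j''(x)\,dx .
\]
So both functions are monotone, $v$-Lipschitz and at most $v$. For
$z\in[0,1]^J$ write
\[
K_j(z,A)=K^j_{A_j}(z_j),\qquad K(z,A)=\sum_{j}K_j(z,A).
\]
In particular $K(B,A)\ge\iota|A\sd B|$. We will often use the inequality
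\begin{equation}\label{eq-curve}
K_j(z,B)\ \ge\ K_j(A,B)-2\sqrt{v\,K_j(z,A)},\qquad j\in A\sd B .
\end{equation}
For $A_j=0$ it follows by minimizing over $x>0$ in
$K_1^j(0)-K_1^j(\theta)\le\int_0^\theta\psi_j''\le vx+K_0^j(\theta)/x$. The case
$A_j=1$ is symmetric.

A procedure $(T,D)$, possibly randomized, consists of a stopping time $T$ common
to all streams and a set $D$ of rejected hypotheses chosen at time $T$. Let
$\cP$, with $|\cP|\ge2$, be the class of signal sets under which it must be
valid.

\begin{definition}[Class of Admissible Procedures]
For $\alpha,\beta\in(0,1)$, the class $\Delta=\Delta_{\alpha,\beta}(\cP)$
consists of the procedures such that, for every $B\in\cP$,
\[
\PP_B(T<\infty)=1,\qquad \PP_B(D\setminus B\ne\emptyset)\le\alpha,\qquad
\PP_B(B\setminus D\ne\emptyset)\le\beta .
\]
\end{definition}

For $A\ne B$ let $\kappa(A,B)$ equal $|\log\alpha|$ if $B\subset A$,
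$|\log\beta|$ if $A\subset B$, and the larger of the two otherwise. Since
$e^{\kappa(A,B)}\le\alpha^{-1}\one\{A\not\subseteq B\}
+\beta^{-1}\one\{B\not\subseteq A\}$, every procedure in $\Delta$ satisfies
\begin{equation}\label{eq-budget}
\sum_{A\ne B}e^{\kappa(A,B)}\,\PP_B(D=A)\le2,\qquad B\in\cP .
\end{equation}

\begin{definition}[Decomposable Class]
The class $\cP$ is \emph{$r$-decomposable} if, for all $A,B\in\cP$, the set
$A\sd B$ can be partitioned into blocks $S$ with $|S|\le r$ and $A\sd S\in\cP$.
\end{definition}

The class of all subsets is $1$-decomposable. The classes $\{A:|A|=m\}$ and
$\{A:l\le|A|\le u\}$ of \citet{BB} are $2$-decomposable: pair elements of
$A\setminus B$ with elements of $B\setminus A$ and leave the rest as singletons.
Decomposability concerns only the class on which errors are controlled. It
places no restriction on a prior over that class.

\section{Background and Related Work}\label{sec-back}

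Weighted multiple tests with a fixed sample size go back at least to
\citet{Holm}; see also \citet{GRW}. For sequential tests with a common stopping
time, \citet{SF} prove first-order optimality of the gap and gap-intersection
rules when $J$ is fixed. \citet{HB} treat other error metrics and slowly growing
$J$, and \citet{BB} add weights. More recently, \citet{Xing} obtains first-order
optimality for an arbitrary class of configurations, and \citet{LS} show that
several known rules are optimal up to a bounded term. Both keep $J$ fixed.

In all of this sequential work one procedure is first-order optimal at every
signal set, and the optimum depends only on the nearest alternatives. When
$\log J$ is at least comparable to $|\log\alpha|$, the number of alternatives
and their overlaps matter, and speed at some signal sets must be paid for at
others. The effect of large $J$ is well understood for fixed-sample recovery of
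unstructured sparse supports \citep{BNST,GS}.

Our treatment of arbitrary structure borrows from the theory of expectation
thresholds. The duality between fractional covers and spread measures is due to
\citet{Tal}, and spread measures are central to \citet{ALWZ} and \citet{FKNP}.
The planting and resampling step in Lemma~\ref{lem-plant} is adapted from
\citet{MNSZ}. The closest work in method is that of \citet{LPRZ}, who combine
these tools to locate the recovery thresholds of an arbitrary planted monotone
property, up to a constant factor in the noise density. Their sample is fixed,
their noise is binary and leaves the planted set intact, and their loss is mean
squared error. \citet{HL} study almost exact recovery of sparse graphs under
more general distributions. Here the noise is graded and acts on both signals
and nulls, and errors of arbitrarily small probability must be controlled even
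at signal sets that the prior excludes. These features lead to the two-sided
condition in Definition~\ref{def-conf}.

\section{Weighted Sequential Procedures}\label{sec-proc}

Let $\nu$ be the average of the point mass at $0$, the point mass at $1$ and the
uniform law on $[0,1]$. Following the method of mixtures \citep{Robbins}, we
measure the evidence against $f_0^j$ and against $f_1^j$ by
\[
\ell_0^j(n)=\log\int e^{\theta\lambda^j(n)-n\psi_j(\theta)}\,\nu(d\theta),
\qquad \ell_1^j(n)=\ell_0^j(n)-\lambda^j(n).
\]
A \emph{weight matrix} is an array $W(A\mid B)>0$, indexed by distinct
$A,B\in\cP$, with $\sum_{A\ne B}W(A\mid B)\le1$ for every $B$. The entry
$W(A\mid B)$ is the share of the error budget under $B$ that is spent on the
wrong answer $A$. The weighted evidence for $A$ against $B$ is
\[
\Lambda_W(A,B;n)=\log W(A\mid B)+\sum_{j\in A\sd B}\ell^j_{B_j}(n).
\]

\begin{definition}[Pair-Weighted Procedure]
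The procedure $(T_W,D_W)$ has the following two components.
\begin{enumerate}
\item \textbf{Stopping Time:} $T_W$ is the first $n\ge1$ at which some $A\in\cP$
satisfies $\Lambda_W(A,B;n)\ge\kappa(A,B)$ for all $B\in\cP\setminus\{A\}$.
\item \textbf{Decision Rule:} $D_W$ is the first such $A$ in a fixed order.
\end{enumerate}
\end{definition}

\begin{proposition}[FWE Control]\label{prp-fwe}
For every class $\cP$, weight matrix $W$ and $\alpha,\beta\in(0,1)$, we have
$(T_W,D_W)\in\Delta$.
\end{proposition}

The proof is in the Appendix, as is that of the next lemma. Let $\hat z_j$
maximize $\theta\lambda^j(n)-n\psi_j(\theta)$ over $\theta\in[0,1]$.

\begin{lemma}[Size of the Mixture LLR]\label{lem-mix}
For $i\in\{0,1\}$, $n\ge1$ and $y\ge0$,
\[
\PP_A\bigl(K_j(\hat z,A)\ge y\bigr)\le e^{-ny},\qquad
\ell_i^j(n)\ge nK_i^j(\hat z_j)-\tfrac12\log n-2v .
\]
\end{lemma}

\begin{remark}[Relation to the Weighted Gap Procedure]
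Pairwise stopping rules go back to \citet{Armitage}. The weighted gap procedure
of \citet{BB} is of this kind. It compares $A$ with
$B=(A\setminus\{k\})\cup\{j\}$ through $\lambda^k-\lambda^j$, with a weight
proportional to $W_k/W_j$. We allow weights that do not factor, and we use
mixtures. The reason for the mixtures is that the weakest of many signals looks
like a sample from an intermediate density $f_\theta^j$. Its LLR then understates
the evidence against the null by about $nK_1^j(\theta)$.
\end{remark}

\section{Asymptotic Optimality Analysis}\label{sec-opt}

\subsection{The Confusion Time}

A \emph{triple} $(A,B,z)$ consists of distinct $A,B\in\cP$ and a point
$z\in[0,1]^J$ that agrees with both outside $A\sd B$. A finitely supported law
$q$ on triples with a fixed first entry $A$ is \emph{$(t,R)$-spread} if
\[
q\bigl(K_j(z,A)\ge y_j\text{ for all }j\bigr)\le
R\exp\Bigl(-t\sum_jy_j\Bigr)\qquad\text{for all }y\in[0,\infty)^J .
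\]
For a law $Q$ on triples, $Q(A\mid B)$ denotes the conditional probability that
the first entry is $A$ given that the second is $B$.

\begin{definition}[Confusion Time]\label{def-conf}
A \emph{$t$-confusion on} $\cA\subseteq\cP$ is a finitely supported law $Q$ on
triples with first entry in $\cA$ such that
\begin{enumerate}
\item[(C1)] the conditional law given the first entry is always $(t,1)$-spread;
\item[(C2)] $t\,K(z,B)\le\kappa(A,B)-\log Q(A\mid B)$ for every triple in the
support.
\end{enumerate}
The \emph{confusion time} $\tau(\cA)$ is the supremum of the $t\ge0$ for which a
$t$-confusion on $\cA$ exists. A vector $(t_A)\in[0,\infty)^{\cP}$ is
\emph{feasible} if $\max_{A\in\cA}t_A\ge\tau(\cA)$ for every nonempty
$\cA\subseteq\cP$.
\end{definition}

\begin{remark}[Interpretation]
Condition (C1) says that the displacements from $A$ to $z$ are so varied that no
first-moment argument prevents the noise from producing one of them at time $t$.
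Condition (C2) says that the answer $A$ is then unaffordable. Under $B$ the data
resemble $z$ with probability about $e^{-tK(z,B)}$, which uses up the share
$Q(A\mid B)$ of the error budget. The point mass at $(A,B,A)$ gives
$\tau(\{A\})\ge\kappa(A,B)/K(A,B)$, the classical bound for fixed $J$.
\end{remark}

\begin{remark}[Elementary Properties]\label{rem-elem}
A $t$-confusion is also a $t'$-confusion for $0\le t'<t$, and $\tau$ is
nondecreasing in $\cA$. Hence a feasible vector stays feasible when truncated at
$\tau(\cP)$. Also $\tau(\cP)<\infty$. In a $t$-confusion each of the events
$\{\max_jtK_j(z,A)<\log 3J\}$ and $\{Q(A\mid B)\ge2^{-J}/3\}$ has probability at
least $2/3$. On their intersection, \eqref{eq-curve} and (C2) give
$t\iota-2\sqrt{vt\log3J}\le\kappa(A,B)+\log(3\cdot2^J)$, which bounds $t$.
\end{remark}

\subsection{The Attainable Expected Sample Sizes}

\begin{theorem}[Attainable Region and Complete Class]\label{thm-main}
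Assume \eqref{eq-ass}. Let $\cP$ be $r$-decomposable, $\eps\in(0,1)$ and
$\alpha\vee\beta\le\eps/24$. There is a constant $C$, depending only on
$(\eps,r,\iota,v)$, with the following properties.
\begin{enumerate}
\item Every $(T,D)\in\Delta$ satisfies
$\max_{A\in\cA}\EE_AT\ge(1-\eps)\tau(\cA)-C$ for every nonempty
$\cA\subseteq\cP$.
\item For every feasible $(t_A)$ there is a weight matrix $W$ such that
$\EE_AT_W\le(1+\eps)t_A+C$ for all $A\in\cP$.
\item For every $(T,D)\in\Delta$ there is a weight matrix $W$ such that
\[
\EE_AT_W\le(1+\eps)\,\EE_AT+C\qquad\text{for all }A\in\cP .
\]
\end{enumerate}
\end{theorem}

The theorem rests on two propositions, proved in the Appendix. In both,
$\eps\in(0,1/2)$ and $\cA\subseteq\cP$ is nonempty. We assume that \emph{either
$\cP$ is $r$-decomposable or $\cA=\cP$}, and in the second case we set $r=1$.
The constants $t_0$, $n_0$ and $c>0$ depend only on $(\eps,r,\iota,v)$.

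\begin{proposition}[A Confusion Delays Every Procedure]\label{prp-low}
Let $\alpha\vee\beta\le\eps/2$ and $t\ge t_0$. If there is a $t$-confusion on
$\cA$, then every $(T,D)\in\Delta$ has $\max_{A\in\cA}\EE_AT\ge(1-4\eps)t$.
\end{proposition}

\begin{proposition}[Without a Confusion There Are Good Weights]\label{prp-up}
Let $n\ge n_0$ and $\tau(\cA)<(1-\eps)n$. Then there are numbers
$W_n(A\mid B)\ge0$, vanishing for $A\notin\cA$, such that for all $B\in\cP$ and
$A\in\cA$,
\[
\sum_{A'\ne B}W_n(A'\mid B)\le e^{-cn},\qquad
\PP_A\bigl(\Lambda_{W_n}(A,B';n)<\kappa(A,B')\text{ for some }B'\ne A\bigr)
\le e^{-cn}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Part 1 is Proposition~\ref{prp-low} with $\eps/4$ in place of $\eps$ and
$C\ge t_0$. It needs only $\alpha\vee\beta\le\eps/8$.

For part 2, let $\cA_n=\{A:t_A<(1-\eps/3)n\}$. If $\cA_n$ is empty put $W_n=0$.
Otherwise feasibility gives $\tau(\cA_n)<(1-\eps/3)n$, and we take $W_n$ from
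Proposition~\ref{prp-up}, applied with $\eps/3$. Choose $n_1\ge n_0$ with
$\sum_{n\ge n_1}e^{-cn/2}\le1$ and let $W=\sum_{n\ge n_1}W_n$. If $n\ge n_1$ and
$n>(1+\eps)t_A$, then $A\in\cA_n$. For such $n$ all $W_n(A\mid B)$ are positive,
since otherwise the probability in Proposition~\ref{prp-up} would be one. So $W$
is a weight matrix. As $W\ge W_n$,
\begin{equation}\label{eq-tail}
\PP_A(T_W>n)\le e^{-cn}\qquad\text{whenever }n\ge n_1\text{ and }n>(1+\eps)t_A .
\end{equation}
Summing over $n$ proves part 2.

For part 3, apply part 1 with $\eps/3$, and call its constant $C'$. It shows
that
\[
t_A=\min\Bigl\{\frac{\EE_AT+C'}{1-\eps/3},\ \tau(\cP)\Bigr\}
\]
is feasible. Now apply part 2 with $\eps/3$, and note that
$(1+\eps/3)/(1-\eps/3)\le1+\eps$.
\end{proof}

\subsection{Minimax Optimality for an Arbitrary Class}

For the worst-case ESS, no condition on $\cP$ is needed.

\begin{theorem}[Minimax Sample Size]\label{thm-minimax}
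Assume \eqref{eq-ass}. Let $\cP$ be any class, $\eps\in(0,1)$ and
$\alpha\vee\beta\le\eps/24$. There are a constant $C=C(\eps,\iota,v)$ and a
weight matrix $W$ such that
\[
(1-\eps)\tau(\cP)-C\le\inf_{(T,D)\in\Delta}\max_{A\in\cP}\EE_AT
\le\max_{A\in\cP}\EE_AT_W\le(1+\eps)\tau(\cP)+C .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm-minimax}]
Repeat the proofs of parts 1 and 2 above with $\cA=\cP$ and
$t_A\equiv\tau(\cP)$. Each $\cA_n$ is then empty or equal to $\cP$, so both
propositions apply.
\end{proof}

\begin{remark}[Decomposability Cannot Simply Be Dropped]
Test $N(0,1)$ against $N(1,1)$ in each stream, with $\alpha=\beta=1/J$,
$m=\lceil J^{2/3}\rceil$ and $\cP=\{\emptyset\}\cup\{B:|B|=m\}$. The uniform law
on the triples $(\emptyset,B,B)$ shows that $\tau(\{\emptyset\})\ge2\log(J/m)$.
However, the sum of the first observations separates $\emptyset$ from all other
members of $\cP$ with error at most $e^{-J^{1/3}/8}$; this is the averaging test
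of \citet{ABDL}. If it rejects $\emptyset$, a further $O(\log J)$ observations
identify the signal set. Thus $\EE_\emptyset T\to1$ is attainable, and part 1 of
Theorem~\ref{thm-main} fails for this class with any constant free of $J$.
\end{remark}

\section{Regime of Arbitrary Priors}\label{sec-prior}

For a prior $\pi$ on $\cP$, write $\EE_\pi=\sum_A\pi(A)\EE_A$ and
\[
N(\pi)=\min\Bigl\{\sum_A\pi(A)\,t_A:\ (t_A)\text{ is feasible}\Bigr\}.
\]
By Remark~\ref{rem-elem} and compactness, the minimum is attained in
$[0,\tau(\cP)]^{\cP}$. The next theorem identifies $N(\pi)$ as the optimal
average ESS. It also shows that one need not commit to a single prior.

\begin{theorem}[Optimality under Every Prior]\label{thm-prior}
Under the assumptions of Theorem~\ref{thm-main}, there is
$C=C(\eps,r,\iota,v)$ such that the following hold.
\begin{enumerate}
\item $\EE_\pi T\ge(1-\eps)N(\pi)-C$ for every prior $\pi$ and every
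$(T,D)\in\Delta$.
\item For any priors $\pi_1,\pi_2,\dots$ there is one weight matrix $W$ with
\[
\EE_{\pi_k}T_W\le(1+\eps)N(\pi_k)+C(1+\log k)\qquad\text{for all }k,
\]
and $\max_{A\in\cP}\EE_AT_W\le(1+\eps)\tau(\cP)+C$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm-prior}]
By Theorem~\ref{thm-main}, the vector $\min\{(\EE_AT+C)/(1-\eps),\tau(\cP)\}$ is
feasible, which gives part 1. For part 2, let $(t^k_A)$ attain $N(\pi_k)$ with
$t_A^k\le\tau(\cP)$, and construct $W_{n,k}$ from it as in the proof of
Theorem~\ref{thm-main}. By the choice of $n_1$,
\[
W=\sum_{n\ge n_1}\ \sum_{k\le e^{cn/2}}W_{n,k}
\]
is a weight matrix. It satisfies \eqref{eq-tail} with $t_A^k$ in place of $t_A$,
provided that also $n\ge(2/c)\log k$. Hence
$\EE_AT_W\le(1+\eps)t_A^k+C(1+\log k)$ for all $A$ and $k$. Averaging under
$\pi_k$ gives the first bound, and $k=1$ gives the second.
\end{proof}

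\begin{remark}[Random Weights]
Suppose that $\pi$ is the conditional law of the signal set given external data,
which are independent of the streams given the signal set. Then the FWE is
controlled conditionally on those data, as \citet{BB} require. Since $C$ does
not depend on $\pi$, both bounds can be averaged over the external data without
any moment condition on the weights.
\end{remark}

\section{Gaussian Examples}\label{sec-ex}

In this section every stream tests $N(0,1)$ against $N(\mu,1)$ for a fixed
$\mu\ne0$, so that $K_i^j(\theta)=I(\theta-i)^2$ with $I=\mu^2/2$. The class
$\cP$ contains all subsets and $\alpha=\beta$. We let $L=\log J$ and
$\kappa=|\log\alpha|$ tend to infinity at arbitrary relative rates. A family
$\cA$ represents a belief about the signal set, and
\[
M(\cA)=\inf_{(T,D)\in\Delta}\max_{A\in\cA}\EE_AT
\]
is the best ESS that can be promised if the belief is right, with valid FWE
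control even if it is wrong.

Two facts are used in both examples. First, fix $A\in\cA$, flip a uniformly
chosen stream $j$ to obtain $B$, and let
$|z_j-A_j|=\sqrt L/(\sqrt L+\sqrt\kappa)$. This confusion shows that
\begin{equation}\label{eq-oracle}
I\,\tau(\cA)\ge(\sqrt L+\sqrt\kappa)^2 .
\end{equation}
Second, let $j\in A\sd B$ and $\sqrt{nI}\ge(1+\eps)(\sqrt h+\sqrt g)$ with
$g,h\ge0$. Since $|\hat z_j-B_j|=1-|\hat z_j-A_j|$, Lemma~\ref{lem-mix} gives
\begin{equation}\label{eq-gauss}
nK_j(\hat z,A)<h+5\log n\quad\Longrightarrow\quad
\ell^j_{B_j}(n)\ge g+c_\eps n
\end{equation}
for $n\ge n_\eps$, where $c_\eps>0$ and $n_\eps$ depend only on $(\eps,I)$.
Below we write $S=A\sd B$ and $s=|S|$. We specify $W(A\mid B)$ for $A\in\cA$,
with sum at most $1/2$ for each $B$, and set all other entries to $2^{-J-1}$.

\subsection{Regions of Interest at Unknown Locations}

Place the streams on a circle. Let $\cA_{k,w}$ consist of the signal sets with
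exactly $k\ge1$ runs of signals, in which every run of signals or of nulls has
length at least $w$.

\begin{theorem}[Clustered Signals]\label{thm-roi}
If $w\to\infty$ and $k(2w+1)\le J$, then
\[
I\,M(\cA_{k,w})\sim\Gamma:=\max\Bigl\{(\sqrt L+\sqrt\kappa)^2,\
\bigl(\sqrt{\log k}+\sqrt{\kappa+\log k}\bigr)^2\Bigr\}.
\]
In contrast, if $(T,D)\in\Delta$ has $D=\{j:\lambda^j(T)+\log W_j>0\}$ for some
deterministic $W_j>0$, then $I\max_{A\in\cA_{k,w}}\EE_AT\ge(4-o(1))L$.
\end{theorem}

For $k\le J^{1/4}$ and $\kappa=o(L)$ we have $\Gamma\sim L$. The weighted
intersection rule of \citet{BB} then loses a factor of at least four, whatever
its weights and thresholds.

\begin{proof}[Proof of Theorem~\ref{thm-roi}]
\emph{Lower bound.} Divide the circle into $k$ blocks, each made of $w$ signals,
one free stream and at least $w$ nulls. Draw the free streams of $A$ by fair
coins, and flip a uniformly chosen free stream $j$ to obtain $B$. Then
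$Q(B\mid A)=Q(A\mid B)=1/k$. Taking
$\sqrt{tI}=\sqrt{\log k}+\sqrt{\kappa+\log k}$ and $tI(z_j-A_j)^2=\log k$ gives
a $t$-confusion. Combine this with \eqref{eq-oracle} and
Theorem~\ref{thm-main}.

\emph{Weights.} A change point is an edge of the circle whose two streams have
different states. Let $\partial A$ be the $4k$ streams adjacent to a change
point of $A$, let $s_0=|S\cap\partial A|$, and put
\[
W(A\mid B)=2^{-11s}(2k+1)^{-s_0}J^{-2s/w}.
\]
To bound the sum over $A$, fix $B$, $s$ and $s_0$, and split $S$ into maximal
arcs.
\begin{itemize}
\item There are at most $s/w$ arcs of length at least $w$, giving at most
$J^{2s/w}$ choices.
\item A shorter arc that avoids $\partial A$ is a run of $B$ of length less than
$w$. Each such run ends at one of the at most $2s$ change points of $B$ that are
not change points of $A$. So $B$ has at most $4s$ such runs, giving at most
$2^{4s}$ choices.
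\item At most $s_0$ shorter arcs meet $\partial A$. Each has an end that is not
a change point of $A$, and is therefore one of the at most $2k+2s$ change points
of $B$. These ends can be chosen in at most $4^s(2k+1)^{s_0}$ ways, and the
directions and lengths in at most $4^s$ ways.
\end{itemize}
Thus $\sum_{A\in\cA_{k,w}}W(A\mid B)\le\sum_{s\ge1}(s+1)2^{-3s}<1/2$.

\emph{Upper bound.} Let $nI\ge(1+\eps)^2\Gamma$. Put $h_j=\log k$ on
$\partial A$ and $h_j=L$ elsewhere. By Lemma~\ref{lem-mix}, with
$\PP_A$-probability at least $1-5n^{-5}$ we have $nK_j(\hat z,A)<h_j+5\log n$
for all $j$. Then \eqref{eq-gauss} gives
\[
\sum_{j\in S}\ell^j_{B_j}(n)\ge\kappa+s_0\log k+c_\eps ns
\qquad\text{for all }B\ne A,
\]
while $-\log W(A\mid B)\le s_0\log k+o(n)s$. So $\PP_A(T_W>n)\le5n^{-5}$ for
large $J$. Sum over $n$ and let $\eps\to0$.

\emph{Individual weights.} The family $\cA_{k,w}$ is closed under complements.
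It therefore contains a set $A$ for which at least $J/2$ of the numbers
$\log W_j$ do not favor the true state. At any time $n\le4(1-\eps)L/I$, these
streams are misclassified independently, each with probability at least
$\Phi(-\sqrt{nI/2})\ge J^{-1+\eps/2}$ for large $J$. The probability that all
are classified correctly at some such $n$ is at most
$(4L/I)\exp(-J^{\eps/2}/2)\to0$. Since also $\PP_A(D\ne A)\to0$, we get
$\PP_A(T\le4(1-\eps)L/I)\to0$.
\end{proof}

\subsection{The Value of Prior Information in Bits}

A family with $|\cA|\ge2^{J-b}$ carries at most $b$ bits of information about
the signal set. The next result gives the most that $J^a$ bits can save.

\begin{theorem}[Bits versus Observations]\label{thm-bits}
For fixed $a\in(0,1)$,
\[
\min_{|\cA|\ge2^{J-J^a}}I\,M(\cA)\sim
\Gamma_a:=\max\bigl\{(\sqrt L+\sqrt\kappa)^2,\ 4(1-a)L\bigr\}.
\]
\end{theorem}

In view of \eqref{eq-oracle}, $J^{3/4}$ well-chosen bits are worth as much as a
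correct guess of all $J$ states.

\begin{proof}[Proof of Theorem~\ref{thm-bits}]
\emph{Lower bound.} Let $s=\lceil J^a\rceil$, and form the bipartite graph that
joins $A\in\cA$ to $B\in\cP$ when $|A\sd B|=s$. Repeatedly delete any $A$ of
degree below $\binom Js/2$ and any $B$ of degree below $\binom Js2^{-s-1}$.
Fewer than $|\cA|\binom Js$ edges are lost, so some remain. Let $Q$ be uniform
on them, with $z=(A+B)/2$. Then $Q(G\subseteq S\mid A)\le2(s/J)^{|G|}$ for
$G\subseteq[J]$, and $Q(A\mid B)\le(4s/J)^s$. So $Q$ is a $t$-confusion for
$tI=4\log(J/(4s))\sim4(1-a)L$. Combine this with \eqref{eq-oracle} and
Theorem~\ref{thm-main}.

\emph{Upper bound.} Let $d=\lfloor J^a/(2\log_2(J+1))\rfloor$. A Hamming ball of
radius $2d$ has at most $2^{J^a}$ points. Greedy selection \citep{Gilbert}
therefore gives a family $\cA$ of the required size with all distances above
$2d$. Put $W(A\mid B)=1/4$ if $s\le d$, which occurs for at most one $A$, and
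$W(A\mid B)=2^{-s-2}/\binom Js$ otherwise. In the second case
$-\log W(A\mid B)\le s\{(1-a)L+O(\log L)\}$.

Let $nI\ge(1+\eps)^2\Gamma_a$. By Lemma~\ref{lem-mix} and Markov's inequality,
with $\PP_A$-probability $1-O(n^{-3})$ every stream has
$nK_j(\hat z,A)<L+5\log n$, and all but at most $d/n$ streams have
$nK_j(\hat z,A)<(1-a)L+5\log n$. By \eqref{eq-gauss}, every $j\in S$ then
contributes at least $\kappa+c_\eps n$ to $\Lambda_W$. This suffices if
$s\le d$. If $s>d$, let one stream pay for $\kappa$. At least $s-s/n-1$ others
contribute at least $(1-a)L+c_\eps n$ each, which pays for $-\log W(A\mid B)$
when $J$ is large. Hence $\PP_A(T_W>n)=O(n^{-3})$. Sum over $n$ and let
$\eps\to0$.
\end{proof}

\section{Conclusion}

For independent streams satisfying \eqref{eq-ass}, small error levels and a
decomposable class, the confusion time determines to first order what any prior
information can achieve, and pair-weighted procedures achieve it. Neither
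statement restricts the number of hypotheses, and optimality under a prior costs
nothing to first order in worst-case ESS.

The results are not computational. In general the weights come from linear
programs of exponential size, and the stopping rule searches over pairs of
signal sets. The additive constants have not been optimized. We leave open which
priors admit efficient optimal rules, and what the whole attainable region is
when $\cP$ is not decomposable.

\appendix
\section{Appendix}

\subsection{Proofs of Proposition~\ref{prp-fwe} and Lemma~\ref{lem-mix}}

\begin{proof}[Proof of Proposition~\ref{prp-fwe}]
Under $\PP_B$ the processes $\exp\ell^j_{B_j}(n)$ are independent mean-one
martingales. So $\sum_{A\ne B}\exp\Lambda_W(A,B;n)$ is a nonnegative martingale
with mean at most one. A Type~I error forces it to reach $1/\alpha$, and a
Type~II error forces it to reach $1/\beta$. Ville's inequality gives both
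bounds. Under $\PP_A$, the atoms of $\nu$ and the strong law give
$\ell^j_{1-A_j}(n)\to\infty$ for all $j$. Hence $T_W<\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-mix}]
By symmetry we may take $A_j=0$ and $i=0$. The first claim is trivial unless
$y=K_0^j(\theta)$ for some $\theta\in(0,1]$. In that case the event is
$\{\lambda^j(n)\ge n\psi_j'(\theta)\}$, and Chernoff's bound gives $e^{-ny}$.

Let $g(\theta)=\theta\lambda^j(n)-n\psi_j(\theta)$. Then
$g(\hat z_j)\ge nK_0^j(\hat z_j)$, with equality unless $\hat z_j=1$. If
$\hat z_j\in\{0,1\}$, the atom there gives $\ell_0^j(n)\ge g(\hat z_j)-\log3$.
Otherwise $g'(\hat z_j)=0$, so $g\ge g(\hat z_j)-v/8$ on a subinterval of
$[0,1]$ of length $1/(2\sqrt n)$. This interval has $\nu$-mass at least
$1/(6\sqrt n)$, and $v/8+\log6\le2v$.
\end{proof}

\subsection{Two Lemmas on Spread Laws}

From now on $\eps\in(0,1/2)$, and ``large'' means larger than a constant
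depending only on $(\eps,r,\iota,v)$. Set
\[
\gamma=\frac{(\eps\iota)^2}{36vr},\qquad \delta=\frac{\eps\gamma}{3},\qquad
\sigma=\frac{\delta^2}{16v},\qquad \rho=\frac{\eps\sigma}{4}.
\]
Then $2\sqrt{v\gamma r}=\eps\iota/3$, $2\sqrt{v\sigma}=\delta/2$,
$8v\rho\le\delta/2$ and $\rho\le\delta\le\gamma\le\eps\iota/36$. For a triple
$(A,B,z)$ write
\[
S=A\sd B,\qquad s=|S|,\qquad u_j=K_j(z,A),\qquad w_j=K_j(z,B).
\]
We also write $d_j=K_j(A^c,A)$ and $e_j=K_j(A,A^c)$. These lie in $[\iota,v]$
and depend only on $A$. Call the triple \emph{degenerate} if $K(z,B)<\gamma s$.

Let $q$ be $(t,R)$-spread, let $h\ge0$ be nondecreasing and right-continuous on
$[0,\infty)$, and let $\xi$ be a standard exponential variable. Writing $h$ as a
mixture of the indicators $\one\{\cdot\ge y\}$, $y\ge0$, gives
\begin{equation}\label{eq-mom}
\EE_q\prod_{j\in G}h(u_j)\le R\,\bigl(\EE\,h(\xi/t)\bigr)^{|G|},
\qquad G\subseteq[J].
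\end{equation}

\begin{lemma}[Degenerate Triples]\label{lem-deg}
Let $t$ be large, and let $q$ be a $(t,e^{\gamma t})$-spread law on degenerate
triples with first entry $A$.
\begin{enumerate}
\item[(a)] If $\cP$ is $r$-decomposable, there is a $(1-\eps)t$-confusion on
$\{A\}$ supported on triples $(A,B',B')$ with $|A\sd B'|\le r$.
\item[(b)] For any $\cP$, there is a $(1-\eps)t$-confusion on $\cP$ with no
degenerate triples.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each triple, partition $S$ into blocks as in the definition. Some block
$S'$ has $\sum_{j\in S'}w_j<\gamma|S'|\le\gamma r$. Map the triple to
$(A,B',B')$ with $B'=A\sd S'$. By \eqref{eq-curve} with $A$ and $B$
interchanged, $u_j\ge d_j-\eps\iota/3\ge(1-\eps/3)d_j$ on $S'$. So for nonempty
$G$,
\[
q(G\subseteq S')\le\exp\Bigl(\gamma t-(1-\eps/3)t\sum_{j\in G}d_j\Bigr)
\le\exp\Bigl(-(1-\eps)t\sum_{j\in G}d_j\Bigr).
\]
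This is (C1) for the image law. Condition (C2) holds because $K(B',B')=0$.

(b) By \eqref{eq-curve} and the Cauchy--Schwarz inequality, every triple in the
support has
\[
\sum_{j\in S}u_j\ge K(B,A)-2s\sqrt{v\gamma}\ge(1-\eps/3)K(B,A).
\]
Fix $B$. Apply Markov's inequality and \eqref{eq-mom} with $G=A\sd B$ and
$h(u)=e^{(1-\eps/3)tu}$. Since $K(B,A)\ge\iota s$, for large $t$ the marginal
mass of $B$ satisfies
\[
q(B)\le e^{\gamma t}(3/\eps)^s e^{-(1-\eps/3)^2tK(B,A)}
\le e^{-(1-\eps)tK(B,A)} .
\]
Now give mass $q(B)$ to the reversed triple $(B,A,B)$. Condition (C1) is
trivial, because the third entry equals the first. The last display gives (C2).
These triples are not degenerate, since $\iota\ge\gamma$.
\end{proof}

For fixed $A$ and $n$, let $Y_j=(1-2A_j)\lambda^j(n)$. Under $\PP_A$ the $Y_j$
are independent, with means $-ne_j$ and variances at most $nv$. The likelihood
ratio of $\PP_B$ to $\PP_A$ at time $n$ is $\exp\sum_{j\in S}Y_j$.

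\begin{lemma}[Change of Measure along a Spread Law]\label{lem-plant}
Let $t$ be large, $n=\lfloor(1-\eps)t\rfloor$ and $s\ge1$. Let $q$ be a
$(t,4^s)$-spread law on triples with first entry $A$ and $|S|=s$. If
$\phi=\phi(Y)$ takes values in $[0,1]$ and $\EE_A\phi\ge\eps$, then
\[
\sum_{B,z}q(B,z)\,e^{nK(z,B)+\delta ns}\,\EE_B\phi\ \ge\ \eps^2/16 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one stream.} Fix a triple and $j\in S$. Under $f^j_{z_j}$, the
variable $Y_j$ has mean $n(u_j-w_j)$ and variance at most $nv$. The LLR of
$f^j_{z_j}$ to $f^j_{A_j}$ at time $n$ equals
$nu_j+|z_j-A_j|\{Y_j-n(u_j-w_j)\}$. Chebyshev's inequality and a change of
measure give, for large $n$,
\begin{equation}\label{eq-cramer}
\PP_A\bigl(Y_j\ge n(u_j-w_j-\rho)\bigr)\ge
\Bigl(1-\frac{v}{\rho^2n}\Bigr)e^{-n(u_j+\rho)}\ge e^{-n(u_j+2\rho)} .
\end{equation}
Represent the law of $Y$ under $\PP_A$ by $Y_j=F_j(U_j)$, where the $U_j$ are
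independent and uniform on $(0,1)$, and
$F_j(x)=\sup\{y:\PP_A(Y_j\ge y)\ge x\}$ is nonincreasing. For a triple $\omega$
put
\[
H=\{j:u_j\ge\sigma\}\subseteq S,\qquad
p_j(\omega)=\begin{cases}e^{-n(u_j+2\rho)},&j\in H,\\ 1,&j\notin H,\end{cases}
\qquad p(\omega)=\prod_jp_j(\omega).
\]
By \eqref{eq-cramer}, if $j\in H$ and $U_j\le p_j(\omega)$, then
$Y_j\ge n(u_j-w_j-\rho)$.

\emph{Step 2: planting and resampling.} Draw $\omega\sim q$ independently of
$U$, and let $U'_j=p_j(\omega)U_j$. The density of $U'$ on $(0,1)^J$ is
\[
\cL(x)=\sum_{\omega}\frac{q(\omega)}{p(\omega)}
\one\{x_j\le p_j(\omega)\text{ for all }j\}.
\]
Given $(U,\omega)$, draw $\omega'$ from the posterior law of $\omega$ given
$U'$:
\begin{equation}\label{eq-post}
\PP(\omega'=\omega_0\mid U,\omega)=
\frac{q(\omega_0)\,\one\{U'_j\le p_j(\omega_0)\text{ for all }j\}}
{p(\omega_0)\,\cL(U')} .
\end{equation}
Then $(\omega',U')$ has the same law as $(\omega,U')$. We mark the quantities
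attached to $\omega'$ by primes.

\emph{Step 3: three bad events.} Let $N_j=\max\{0,-Y_j-ne_j\}$ and define
\[
E_1=\{\cL(U')<\eps/8\},\quad E_2=E_1^c\cap\{|H\cap H'|>\rho s\},\quad
E_3=\Bigl\{\sum_{j\in S'}N_j>\rho ns\Bigr\}.
\]
We show that each has probability at most $\eps/8$. For $E_1$ this holds because
$\cL$ is the density of $U'$.

For $E_2$, note that for fixed triples $\omega,\omega'$,
\[
\frac{\PP(U'_j\le p_j(\omega')\text{ for all }j\mid\omega)}{p(\omega')}
=\prod_j\frac1{p_j(\omega)\vee p_j(\omega')}\le\prod_{j\in H\cap H'}h(u'_j),
\]
where $h(u)=\one\{u\ge\sigma\}e^{n(u+2\rho)}$. Since $1-n/t\ge\eps$, we have
$\EE h(\xi/t)\le\eps^{-1}e^{2\rho n-\eps\sigma t}\le\eps^{-1}e^{-2\rho t}$. Use
\eqref{eq-post}, sum over the at most $2^s$ possible values $G\subseteq H$ of
$H\cap H'$, and apply \eqref{eq-mom} to each. For large $t$, uniformly in
$s\ge1$, this gives
\[
\PP(E_2)\le\frac8\eps\,2^s4^s\bigl(\eps^{-1}e^{-2\rho t}\bigr)^{\rho s}
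\le\frac\eps8 .
\]

For $E_3$, define $\tilde N_j$ like $N_j$, with $F_j(U_j')$ in place of $Y_j$.
Then $\tilde N_j\le N_j$, with equality for $j\notin S$. Hence
\[
\EE\sum_{j\in S'}N_j\le\EE\sum_{j\in S'}\tilde N_j+\EE\sum_{j\in S}N_j
=\EE\sum_{j\in S}\tilde N_j+\EE\sum_{j\in S}N_j\le2s\sqrt{nv},
\]
where the last step uses the independence of $S$ and $U$. So
$\PP(E_3)\le2\sqrt{v/n}/\rho\le\eps/8$ for large $t$.

\emph{Step 4: change of measure.} Let $E$ be the complement of
$E_1\cup E_2\cup E_3$. For $j\in S'$ we have
\[
Y_j+\log p_j(\omega')\ge
\begin{cases}
-n(w'_j+3\rho), & j\in H'\setminus H,\\
-n(w'_j+\delta/2)-N_j, & j\in S'\setminus H',\\
-4vn-N_j, & j\in H'\cap H.
\end{cases}
\]
The first line holds because there $U_j=U'_j\le p_j(\omega')$. The other two use
$Y_j\ge-ne_j-N_j$, together with \eqref{eq-curve} in the second line and
$e_j,u_j'\le v$ in the third. Since $3\rho+\delta/2+4v\rho+\rho\le\delta$,
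summing over $j\in S'$ gives
\[
\frac1{p(\omega')}\le\exp\Bigl(\sum_{j\in S'}Y_j+nK(z',B')+\delta ns\Bigr)
\qquad\text{on }E .
\]
Insert this bound and $\cL(U')\ge\eps/8$ into \eqref{eq-post} to get
\[
\frac\eps2\le\EE[\phi\,\one_E]\le\frac8\eps\sum_{B,z}q(B,z)\,
e^{nK(z,B)+\delta ns}\,\EE_A\Bigl[\phi\exp\sum_{j\in A\sd B}Y_j\Bigr].
\]
The last expectation equals $\EE_B\phi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp-low}}

Let $Q$ be a $t$-confusion on $\cA$, and put $t'=(1-\eps)t$ and
$n=\lfloor(1-\eps)t'\rfloor$. Let $\phi_A$ be the conditional probability of
$\{T\le n,\,D=A\}$ given $(\lambda^j(n))_j$. By sufficiency it does not depend
on the true signal set. If $\EE_A\phi_A<\eps$ for some $A\in\cA$, then
$\PP_A(T\le n)\le\eps+\alpha+\beta\le2\eps$, and
\[
\EE_AT\ge(1-2\eps)(n+1)\ge(1-4\eps)t
\]
as required. So assume that $\EE_A\phi_A\ge\eps$ for all $A\in\cA$. We derive a
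contradiction for large $t$.

\emph{Case 1: given each first entry, degenerate triples have probability less
than $1/2$.} Here we use only that $Q$ is a $t'$-confusion. For each $A$ in the
support there is $s=s(A)$ such that the nondegenerate triples with $|S|=s$ have
conditional probability at least $2^{-s-1}\ge4^{-s}$. Conditioning on them gives
a $(t',4^s)$-spread law. Apply Lemma~\ref{lem-plant} to this law and $\phi_A$,
and average over $A$. With the sum restricted to the selected triples,
\[
\frac{\eps^2}{16}\le\sum_{A,B,z}4^s\,Q(B)\,Q(A\mid B)\,Q(z\mid A,B)\,
e^{nK(z,B)+\delta ns}\,\PP_B(D=A).
\]
For these triples, (C2) and $K(z,B)\ge\gamma s$ give
\[
Q(A\mid B)\,e^{nK(z,B)}\le e^{\kappa(A,B)-\eps t'\gamma s}
=e^{\kappa(A,B)-3\delta t's}.
\]
For large $t$ we have $(4e^{-2\delta t'})^s\le4e^{-2\delta t'}$. So
\eqref{eq-budget} yields $\eps^2/16\le8e^{-2\delta t'}$, which is false for
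large $t$.

\emph{Case 2: given some first entry $A$, degenerate triples have probability at
least $1/2$.} Conditioning on them gives a $(t,2)$-spread law, to which
Lemma~\ref{lem-deg} applies. If $\cA=\cP$, part (b) provides a $t'$-confusion
covered by Case~1.

Otherwise $\cP$ is $r$-decomposable. Part (a) provides a law $q$ on sets
$B\ne A$ with $|S|\le r$ and
$q(G\subseteq S)\le\exp(-t'\sum_{j\in G}d_j)$ for all $G$. Put
\[
Z=\sum_Bq(B)\prod_{j\in A\sd B}e^{Y_j}\one\{Y_j\le n(d_j+\rho)\}.
\]
Under $\PP_B$, each $Y_j$ with $j\in S$ has mean $nd_j$. Hence
$\EE_AZ\ge1-rv/(\rho^2n)$ by Chebyshev's inequality. Under $\PP_A$, the $j$th
factor has mean at most one and second moment at most $e^{n(d_j+\rho)}$.
Splitting $\EE_AZ^2$ according to the intersection $G$ of two independent copies
of $S$,
\[
\EE_AZ^2\le1+\max_{|S|\le r}\sum_{\emptyset\ne G\subseteq S}\ \prod_{j\in G}
e^{n(d_j+\rho)-t'd_j}\le1+2^re^{-\eps\iota t'/2}.
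\]
Thus $\EE_A|Z-1|<\eps/2$ for large $t$, and
\[
\alpha\vee\beta\ge\sum_Bq(B)\,\EE_B\phi_A\ge\EE_A[Z\phi_A]>\eps/2 .
\]
This contradicts the assumption on $\alpha$ and $\beta$. \qed

\subsection{Proof of Proposition~\ref{prp-up}}

\emph{Step 1: discretization.} Divide $[0,1]$ into $n$ intervals of equal
length. Let $x$ record which interval contains each $\hat z_j$, and let $P_A(x)$
be its probability under $\PP_A$. For $A\in\cA$ and $B\in\cP\setminus\{A\}$ we
associate a triple $(A,B,z)$ with $(A,B,x)$ as follows. For $j\in S$, let $z_j$
be the endpoint of the $j$th recorded interval that is nearer to $A_j$. Then
reset $z_j=A_j$ if $K_j(z,A)<\sigma$. Thus
\begin{equation}\label{eq-round}
u_j\le K_j(\hat z,A)\quad\text{and}\quad u_j\in\{0\}\cup[\sigma,v]
\qquad\text{for all }j .
\end{equation}
By the Lipschitz property and \eqref{eq-curve},
$w_j\le K_j(\hat z,B)+v/n+\delta/2$ on $S$. For large $n$,
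Lemma~\ref{lem-mix} therefore gives $\ell^j_{B_j}(n)\ge n(w_j-\delta)$ on $S$.
Hence $\Lambda_W(A,B;n)\ge\kappa(A,B)$ whenever
\begin{equation}\label{eq-need}
W(A\mid B)\ge V(A,B,x):=\exp\{\kappa(A,B)-nK(z,B)+\delta ns\}.
\end{equation}

\emph{Step 2: a linear program.} Minimize $\zeta_1+\zeta_2$ over nonnegative
$g_A(x)$, $W(A\mid B)$, $\zeta_1$ and $\zeta_2$, subject to
\[
g_A(x)+\frac{W(A\mid B)}{V(A,B,x)}\ge1,\qquad
\sum_xP_A(x)g_A(x)\le\zeta_1,\qquad \sum_AW(A\mid B)\le\zeta_2,
\]
for all values of the free indices. We claim that the minimum is at most
$6e^{-\rho n}$. Granting this, let $W_n$ be twice an optimal $W$. If
$g_A(x)\le1/2$, then $W_n$ satisfies \eqref{eq-need} for all $B$. By Markov's
inequality, both quantities in the proposition are at most $12e^{-\rho n}$. This
proves the proposition with $c=\rho/2$.

Suppose the claim is false. By linear programming duality there are masses
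$m(A,B,x)\ge0$ with total greater than $6e^{-\rho n}$, and nonnegative vectors
$a$ and $b$, each with sum at most one, such that
\begin{equation}\label{eq-dual}
\sum_Bm(A,B,x)\le a(A)P_A(x),\qquad
\sum_x\frac{m(A,B,x)}{V(A,B,x)}\le b(B).
\end{equation}
By the first inequality, \eqref{eq-round}, Lemma~\ref{lem-mix} and independence,
\begin{equation}\label{eq-orth}
m\{\text{first entry }A,\ u_j\ge y_j\text{ for all }j\}
\le a(A)\exp\Bigl(-n\sum_jy_j\Bigr),\qquad y\in[0,\infty)^J .
\end{equation}
We delete mass until what remains is a multiple of a $(1-\eps)n$-confusion on
$\cA$. This will contradict $\tau(\cA)<(1-\eps)n$.

\emph{Step 3: deletions.} Write $m(A,B)=\sum_xm(A,B,x)$. First delete, all at
once, every $(A,B,x)$ with $2b(B)V(A,B,x)<m(A,B)$. By the second inequality in
\eqref{eq-dual}, each pair $(A,B)$ loses at most half its mass. So more than
$3e^{-\rho n}$ remains, and on the remaining support
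\begin{equation}\label{eq-pair}
m(A,B)\le2b(B)V(A,B,x).
\end{equation}
Both \eqref{eq-orth} and \eqref{eq-pair} persist under further deletions.

Next delete all degenerate triples. Suppose that those with first entry $A$ had
mass greater than $a(A)e^{-\rho n}$. By \eqref{eq-orth} their normalized law
would be $(n,e^{\rho n})$-spread. Lemma~\ref{lem-deg} would then give a
$(1-\eps)n$-confusion on $\cA$, by part (a) if $\cP$ is decomposable and by part
(b) if $\cA=\cP$. This is impossible, so at most $e^{-\rho n}$ is lost.

Finally, repeatedly delete any first entry $A$ whose current mass is positive
and below $a(A)e^{-\rho n}$, and any second entry $B$ whose current mass is
positive and below $b(B)e^{-\rho n}$. Each is deleted at most once, so at most
$2e^{-\rho n}$ is lost. Positive mass remains. Normalize it, and let $Q$ be the
resulting law on triples.

\emph{Step 4: $Q$ is a confusion.} Let $y\in[0,\infty)^J$ be nonzero, and obtain
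$y'$ by replacing each positive coordinate $y_j$ with $y_j\vee\sigma$. By
\eqref{eq-round} this does not change the event $\{u_j\ge y_j\text{ for all }j\}$.
By \eqref{eq-orth} and $\rho\le\eps\sigma\le\eps\sum_jy_j'$, its conditional
probability given $A$ is at most
\[
\exp\Bigl(\rho n-n\sum_jy'_j\Bigr)\le\exp\Bigl(-(1-\eps)n\sum_jy_j\Bigr).
\]
This is (C1). By \eqref{eq-pair}, $Q(A\mid B)\le2e^{\rho n}V(A,B,x)$ on the
support. No triple is degenerate, so $\eps K(z,B)\ge3\delta s$. For large $n$ it
follows that
\[
\kappa(A,B)-\log Q(A\mid B)\ge nK(z,B)-\delta ns-\rho n-\log2
\ge(1-\eps)nK(z,B).
\]
This is (C2). Hence $Q$ is a $(1-\eps)n$-confusion on $\cA$, which is the
required contradiction. \qed

\end{document}
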